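# Schrödinger–Föllmer Sampler: The Worst-Case Price of Slow Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schrödinger–Föllmer sampler (SFS) is valid without any ergodicity assumption. We show that its worst-case cost is nevertheless governed by the log-Sobolev constant of the target, even when the drift is evaluated exactly. For a target on $\mathbb R^p$ with log-Sobolev constant at most $\Lambda$ and an $L$-Lipschitz drift, $O(L^3\varepsilon^{-2}\sqrt{\min\{\Lambda,e^L,p\}})$ Euler–Maruyama steps give Wasserstein error $\varepsilon\sqrt p$. Our main result is that this square root cannot be improved. For every small $\eta>0$, large $\Lambda$ and $p\ge\Lambda^{1+\eta}$, we construct a finite Gaussian mixture satisfying the original hypotheses of SFS with $L=\Lambda^\eta$, on which every deterministic grid with at most $\Lambda^{1/2-\eta}$ steps has error at least $\Lambda^{-\eta}\sqrt p$. A second construction has $L=(1+\eta)\log\Lambda$ and satisfies the weaker time regularity assumed in the journal version of SFS. It shows that, in high dimension and at accuracy $\varepsilon=L^{-5}$, the worst-case number of steps for an $L$-Lipschitz drift is $e^{(1/2+o(1))L}$.

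**KEY WORDS**: Euler–Maruyama discretization, Gaussian mixture, Log-Sobolev inequality, Lower bound, Wasserstein distance.

## 1 Introduction

The cost of a Markov chain sampler depends on how fast the chain forgets its starting point. For the Langevin diffusion with invariant law $\mu$ on $\mathbb R^p$, this is measured by the log-Sobolev constant $\Lambda(\mu)$, the least $\Lambda$ such that
$$\mathrm{Ent}_\mu\, g\le\frac\Lambda2\int\frac{|\nabla g|^2}{g}\,d\mu\tag{1.1}$$
for all smooth $g>0$. The relative entropy to $\mu$ decays like $e^{-2t/\Lambda(\mu)}$.

Huang et al. (2021) introduced the Schrödinger–Föllmer sampler (SFS) to avoid this long-time limit. It discretizes a diffusion with drift $b$ whose law at time one is exactly $\mu$. On a grid $0=t_0<\dots<t_K=1$ with steps $\delta_k=t_{k+1}-t_k$, it computes
$$Y_{k+1}=Y_k+\delta_k\,b(Y_k,t_k)+B_{t_{k+1}}-B_{t_k},\qquad Y_0=0,\tag{1.2}$$
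where $B$ is a Brownian motion. For the uniform grid, their Theorem 4.1 gives
$$W_2(\mathrm{Law}(Y_K),\mu)\le A\sqrt{p/K},\tag{1.3}$$
where $A$ depends only on the regularity constants of $b$. They stress that no condition such as (1.1) is needed.

Later work has improved the order in $K$. The constant $A$, however, comes from Grönwall's inequality and is exponential in the regularity constants. We ask whether slow ergodicity returns through this constant, or whether a better proof could make it polynomial. Our contributions are the following.

(i) For an $L$-Lipschitz drift, $\sqrt{\min\{\Lambda(\mu),p\}}$ steps suffice for error $\varepsilon\sqrt p$, up to a polynomial in $L$ and $1/\varepsilon$. See Theorem 4.1.

(ii) In high dimension the exponent $1/2$ is optimal under exactly the hypotheses of (1.3), on every deterministic grid. The examples are finite Gaussian mixtures with identity covariances and a time-independent drift. In particular, $A$ cannot be polynomial. See Theorem 4.2.

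(iii) Under the weaker time regularity used in the journal version of Huang et al., the bounds match up to powers of $\log\Lambda$, at accuracy of order $(\log\Lambda)^{-4}$. The optimal dependence on $L$ alone is then $e^{(1/2+o(1))L}$. See Theorem 4.3 and Corollary 4.1.

Section 2 recalls the sampler and describes our targets. Section 3 relates its hypotheses to the Langevin diffusion. Section 4 states the results, Section 5 discusses earlier work, and Section 6 concludes. All proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\gamma$ for the standard Gaussian measure and $\operatorname{avg}_i$ for an average over $i$. Grids are deterministic but may depend on $\mu$. The mesh of a grid is $s=\max_k\delta_k$.

## 2 Schrödinger–Föllmer sampler

### 2.1 Background

Let $f=d\mu/d\gamma>0$ and $Q_tf(x)=\mathbb Ef(x+B_t)$. We assume that $Q_{1-t}f$ is finite and continuously differentiable for each $t\in[0,1]$. The Schrödinger–Föllmer diffusion (Föllmer, 1985) is
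$$dX_t=b(X_t,t)\,dt+dB_t,\quad X_0=0,\qquad b(x,t)=\nabla\log Q_{1-t}f(x).\tag{2.1}$$
The following conditions are understood for all $x,x'\in\mathbb R^p$ and $t,t'\in[0,1]$:
$$|b(x,t)|^2\le C_0(1+|x|^2),\tag{C1}$$
$$|b(x,t)-b(x',t)|\le L|x-x'|,\tag{C2}$$
$$|b(x,t)-b(x',t')|\le L\big(|x-x'|+|t-t'|^{1/2}\big),\tag{C3}$$
$$|b(x,t)-b(x',t')|\le L\big(|x-x'|+\sqrt p\,|t-t'|^{1/2}\big).\tag{C3$'$}$$
Under (C1) and (C2), $X_1\sim\mu$. Huang et al. (2021) prove (1.3) under (C1) and (C3). Their journal version uses (C3′); see Wang and Zhang (2025, eq. (2.15)).

### 2.2 Mixtures with a shared parameter

Our targets consist of many small blocks that share one parameter $\theta\in J=[-\vartheta,\vartheta]$, where $\vartheta\le1/8$.

The first kind of block is a planar Gaussian mixture with centers $(\pm a,0)$ of total weight $w$ and $(0,\pm a)$ of total weight $1-w$. The absolute constant $a\in(0,1/2]$ is fixed in Lemma A.1. Put
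$$v(w,y)=\log\big(w\cosh(ay_1)+(1-w)\cosh(ay_2)\big).$$
The second kind is given by a smooth function $u(\theta,x,t)$, even in $x\in\mathbb R^d$, such that
$$Q_{t'-t}\,e^{u(\theta,\cdot,t')}=e^{u(\theta,\cdot,t)},\qquad t\le t'.\tag{2.2}$$
For a small number $\rho_0\in(0,1]$ and $z=(x,y)$, let
$$\ell(\theta,z,t)=u(\theta,x,t)+v(\tfrac14+\rho_0\theta,y)-a^2t/2 .$$
Split $\mathbb R^p$ into $n$ blocks $z^i\in\mathbb R^{d+2}$, $n$ further blocks $\tilde y^i\in\mathbb R^2$, and $p-n(d+4)\ge0$ unused coordinates. Define $\mu=f\gamma$ by
$$f\propto\int_J\exp\Big(\sum_{i=1}^n\ell(\theta,z^i,1)\Big)d\theta\ \prod_{i=1}^n e^{v(1/4,\tilde y^i)}.\tag{2.3}$$
By (2.2), the drift of the block $z^i$ is
$$\int_J\nabla\ell(\theta,z^i,t)\,\pi(d\theta),\qquad \pi(d\theta)\propto\exp\Big(\sum_j\ell(\theta,z^j,t)\Big)d\theta.\tag{2.4}$$

### 2.3 Gaussian mixture distributions

Identify $\mathbb R^2$ with $\mathbb C$. Let $N$ be even, let $M$ be a large multiple of $2N$, and let $\omega$ be uniform on the $M$-th roots of unity. For a small $\kappa\in(0,1]$, take
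$$e^{u(\theta,x,t)}=e^{-\rho_0^2\theta^2/2-t/8}\;\mathbb E\Big[\Big(1+\theta\operatorname{Re}\omega^N+\frac{\kappa\theta^2}2\operatorname{Re}\omega^{2N}\Big)e^{\langle\omega,x\rangle/2}\Big].\tag{2.5}$$
This block is a mixture with centers on a circle, the geometry used in the experiments of Huang et al. With this choice, (2.3) is a finite mixture of Gaussians $N(\alpha,I_p)$, and its drift does not depend on $t$.

Informally, the sampler fails as follows. Under $\mu$, the parameter $\theta$ is close to zero. The discretization error of the $y$-blocks looks like evidence that $\theta>0$. At small times the $x$-blocks carry almost no information, so this evidence moves $\pi$ a constant distance. The $x$-blocks then evolve according to the wrong value of $\theta$, and so confirm it.

The difficulty is to keep the Lipschitz constant of $b$ small at *every* point. The $\theta^2$ term in (2.5) achieves this. It supplies concavity in $\theta$ on the set where the first-order term vanishes.

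## 3 Comparison with sampling via Langevin diffusion

The hypotheses of SFS already make the Langevin diffusion ergodic. The next statement is a direct consequence of Chen and Eldan (2022).

**Proposition 3.1.** *Under (C1) and (C2), $\Lambda(\mu)\le e^L$.*

The comparison between the two methods is therefore quantitative. The Langevin diffusion relaxes on the time scale $\Lambda(\mu)$, which can be much larger than any power of $L$. The question is which power of $\Lambda(\mu)$ SFS must pay.

## 4 Theoretical properties

Write $\mathrm{err}=W_2(\mathrm{Law}(Y_K),\mu)$, where $Y_K$ is given by (1.2) with the exact drift.

### 4.1 An upper bound

**Theorem 4.1.** *Assume (C1) and (C2) with $L\ge1$. On every grid,*
$$\mathrm{err}\le L\big(1+L\sqrt{\Lambda(\mu)}\big)\,s\sqrt p .\tag{4.1}$$
*Let $\Lambda\ge\max\{1,\Lambda(\mu)\}$ and $\varepsilon\in(0,1]$. There is an absolute constant $C$ such that the uniform grid gives $\mathrm{err}\le\varepsilon\sqrt p$ whenever*
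$$K\ge CL^3\varepsilon^{-2}\sqrt{\min\{\Lambda,e^L,p\}} .$$

### 4.2 A lower bound for Gaussian mixtures

**Theorem 4.2.** *For each $\eta\in(0,1/4)$ there are $c,\Lambda_0>0$ with the following property. Let $\Lambda\ge\Lambda_0$ and $p\ge\Lambda^{1+\eta}$. There is a finite mixture $\mu$ of Gaussians $N(\alpha,I_p)$ with $\Lambda(\mu)\le\Lambda$, whose drift is independent of time and satisfies (C1) and (C3) with $L=\Lambda^\eta$ and $C_0=L^2$. For every grid with $K\le\Lambda^{1/2-\eta}$:*

*(a) $\mathrm{err}\ge\Lambda^{-\eta}\sqrt p$;*

*(b) if also $s\le\Lambda^{-\eta}$, then $\mathrm{err}\ge c\sqrt p$, and the law of the first two coordinates of $Y_K$ is at total variation distance at least $c$ from the corresponding marginal of $\mu$.*

**Remark 4.1.** Take the uniform grid with $K=\lfloor\Lambda^{1/2-\eta}\rfloor$ in part (b). The constant in (1.3) must satisfy $A\ge c\sqrt K$, which is of order $L^{1/(4\eta)-1/2}$. Since $\eta$ is arbitrary, no polynomial in $C_0$ and $L$ can serve as $A$. The same holds if $K^{-1/2}$ in (1.3) is replaced by any negative power of $K$.

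**Remark 4.2.** This is a worst-case statement, and high dimension is necessary for it. By Theorem 4.1, $O(L^3\varepsilon^{-2}\sqrt p)$ steps suffice however large $\Lambda(\mu)$ is. This is consistent with the good performance of SFS on planar mixtures.

### 4.3 The optimal dependence on the Lipschitz constant

**Theorem 4.3.** *For each $\eta\in(0,1)$ there are $c,C>0$ with the following property. Let $\Lambda\ge C$ and $p\ge C\Lambda(\log\Lambda)^3$. There is a target $\mu$ on $\mathbb R^p$ with $\Lambda(\mu)\le\Lambda$ that satisfies (C1) and (C3′) with $L=(1+\eta)\log\Lambda$ and $C_0=L^2$. For every grid,*
$$K\le\frac{c\sqrt\Lambda}{(\log\Lambda)^2}\quad\Longrightarrow\quad\mathrm{err}\ge\frac{c\sqrt p}{(\log\Lambda)^4}.$$

For a given target, consider the least number of steps of a grid with $\mathrm{err}\le\varepsilon\sqrt p$. Let $\mathcal K(L,\Lambda,p,\varepsilon)$ be its supremum over the targets on $\mathbb R^p$ that satisfy (C1) for some $C_0$, (C2), and $\Lambda(\mu)\le\Lambda$.

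**Corollary 4.1.** *Let $m=\min\{\Lambda,e^L,p\}$ and $\eta\in(0,1/2)$. If $m\ge C_\eta$ and $0<\varepsilon\le c_\eta(\log m)^{-4}$, then*
$$m^{1/2-\eta}\le\mathcal K(L,\Lambda,p,\varepsilon)\le CL^3\varepsilon^{-2}\,m^{1/2}.$$
*In particular, $\mathcal K(L,\Lambda,p,L^{-5})=e^{(1/2+o(1))L}$ as $L\to\infty$, uniformly in $\Lambda,p\ge e^L$.*

**Remark 4.3.** By (4.1), the targets of Theorem 4.3 have $\Lambda(\mu)\ge c\Lambda/(\log\Lambda)^{16}$. Hence the exponent in Proposition 3.1 is also optimal.

## 5 Related work

Jiao et al. (2021) removed the convexity assumption from the analysis of SFS with a Monte Carlo drift. Under additional smoothness, Wang and Zhang (2025) obtained the Wasserstein bound $O(p/K)$, and Wang and Zhang (2026) obtained nearly the same order in total variation. Lin et al. (2026) analyzed a Runge–Kutta variant. Kaneko and Nakano (2026) gave total variation bounds that do not involve a Lipschitz constant.

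The closest earlier work is Koike (2026), which treats denoising diffusion samplers as discretizations of (2.1); see also Stéphanovitch (2026). Koike uses the martingale property of the drift to prove a bound of order $\sqrt p\,s$ with the Grönwall factor $e^{\int L(t)dt}$. He shows on Gaussian targets that this order in $p$ and $s$ is optimal, and he observes that entropy bounds transfer to $W_2$ through a log-Sobolev inequality. Theorem 4.1 uses both ideas, together with a shifted auxiliary process in the spirit of Altschuler and Chewi (2024). That Lipschitz drifts imply functional inequalities is known from Chen and Eldan (2022), Mikulincer and Shenfeld (2024) and He et al. (2025).

Xun and Price (2026), Zhou (2026) and Giapitzakis et al. (2026) study the limits of diffusion samplers with inexact scores. In our examples the drift is exact, so the error to be amplified must be produced by the scheme itself. We know of no earlier lower bound on the number of steps that is superpolynomial in the Lipschitz constant of an exact drift.

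Three other known techniques enter the proofs. Lemma A.1 is a local weak error expansion (Talay and Tubaro, 1990). Lemma A.3 uses the two-scale approach to log-Sobolev inequalities (Grunewald et al., 2009). Inequality (A.9) is a commutative case of the inequality for $p$-orthogonal sums of Pisier (2000).

## 6 Conclusion

For Lipschitz drifts, the worst-case number of steps of SFS is the square root of the smaller of the log-Sobolev constant and the dimension, in the sense of Corollary 4.1. The exponent $1/2$ is already forced by finite Gaussian mixtures.

Our lower bounds concern the scheme (1.2) on deterministic grids. They do not cover higher-order or rejection-corrected schemes. Under the dimension-free condition (C3), we prove that the dependence on $L$ is superpolynomial and at most $e^{(1/2+o(1))L}$. Its exact growth under that condition remains open.

## A Appendix

We use the Bakry–Émery criterion, tensorization and the Holley–Stroock perturbation lemma as in Bakry et al. (2014).

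### A.1 Proof of Proposition 3.1

Let $\mu_{\tau,h}\propto e^{\langle h,y\rangle-\tau|y|^2/2}\mu(dy)$. We use the following result of Chen and Eldan (2022), stated as Theorem 8 in He et al. (2025). If $\|\mathrm{Cov}(\mu_{\tau,h})\|\le\Gamma(\tau)$ for all $h$ and $\tau\le T$, then
$$\mathrm{Ent}_\mu g\le e^{\int_0^T\Gamma}\ \mathbb E\,\mathrm{Ent}_{\mu_{T,h}}g$$
for a random $h$ with $\mathbb E\mu_{T,h}=\mu$.

Put $\tau=t/(1-t)$ and $h=x/(1-t)$. Differentiating (2.1) gives
$$\mathrm{Cov}(\mu_{\tau,h})=(1-t)I+(1-t)^2\nabla b(x,t).\tag{A.1}$$
We may therefore take $\Gamma=(1-t)+L(1-t)^2$. Its integral up to $T=t/(1-t)$ is $Lt-\log(1-t)$. Since $\nabla\log f$ is $L$-Lipschitz, $\mu_{T,h}$ is $(\frac1{1-t}-L)$-strongly log-concave for $t$ near 1. Hence $\Lambda(\mu)\le e^{Lt}/(1-L(1-t))$. Let $t\to1$. ∎

### A.2 Proof of Theorem 4.1

On $[t_k,t_{k+1}]$, let $X^k$ solve the equation in (2.1) from $X^k_{t_k}=Y_k$, with the same Brownian motion. The heat equation gives $\partial_tb+(\nabla b)b+\frac12\Delta b=0$ for $t<1$. Thus $d\,b(X^k_t,t)=\nabla b\,dB_t$, and
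$$\xi_k:=Y_{k+1}-X^k_{t_{k+1}}=-\int_{t_k}^{t_{k+1}}(t_{k+1}-t)\,\nabla b(X_t^k,t)\,dB_t .$$
The sums $D_k=\sum_{j<k}\xi_j$ form a martingale with $\mathbb E|D_k|^2\le L^2ps^2/3$.

Define $Z_t=X^k_t-D_k$ on $[t_k,t_{k+1}]$. This process is continuous, starts at 0, ends at $Y_K-D_K$, and satisfies
$$dZ_t=b(Z_t,t)\,dt+(\beta_t\,dt+dB_t),\qquad|\beta_t|\le L|D_k|,$$
with $\beta$ adapted. The relative entropy of $B+\int\beta$ with respect to Wiener measure is at most $\frac12\mathbb E\int|\beta_t|^2dt$ (Lehec, 2013). Applying the pathwise solution map of (2.1) gives
$$H:=\mathrm{KL}(\mathrm{Law}(Z_1)\,\|\,\mu)\le L^4ps^2/6,\qquad \mathrm{err}\le Ls\sqrt p+W_2(\mathrm{Law}(Z_1),\mu).$$
The inequality $W_2^2\le2\Lambda(\mu)H$ of Otto and Villani (2000) proves (4.1). Together with Proposition 3.1, this gives the step bound when the minimum is $\Lambda$ or $e^L$.

For the remaining case we use Corollary 2.3 of Bolley and Villani (2005). For all $\alpha>0$ and $y_0$,
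$$W_2(\mathrm{Law}(Z_1),\mu)\le2\Big[\frac1\alpha\Big(\frac32+\log\int e^{\alpha|y-y_0|^2}d\mu\Big)\Big]^{1/2}\big(H^{1/2}+(H/2)^{1/4}\big).$$
By (A.1) at $t=0$, $\mu$ is sub-Gaussian with variance proxy $1+L$. If $y_0$ is its mean and $\alpha=1/(4+4L)$, the integral is at most $2^{p/2}$. Hence $\mathrm{err}\le C\sqrt p\,(\chi+\sqrt\chi)$ with $\chi=L^3s\sqrt p$, which suffices. ∎

### A.3 Preliminary lemmas for Theorems 4.2–4.3

Let $q=\partial_wv$. Then $q(w,0)=0$ and $\partial_wq=-q^2$.

**Lemma A.1.** *There is an absolute constant $a\in(0,1/2]$ such that, for $w\in[1/8,3/8]$, $\delta\in(0,1]$ and $y\in\mathbb R^2$,*
$$Q_\delta[q(w,\cdot)]\big(y+\delta\nabla v(w,y)\big)-q(w,y)\ge\frac{a^4\delta^2}{40}(4-|y|).$$

*Proof.* Let $\alpha$ follow the four-point law of the centers, tilted by $e^{\langle\alpha,y\rangle}$. Its mean is $m=\nabla v(w,y)$. The function $q$ is the tilted mean of a function of $\alpha$ bounded by 8. Its derivatives in $y$ are joint cumulants, so those of order $j$ are $O(a^j)$. Consequently,
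$$\nabla^2q=a^2\,\mathrm{diag}(1,-1)+O(a^3|y|),\qquad\mathrm{Cov}(\alpha)=a^2\,\mathrm{diag}(w,1-w)+O(a^3|y|).$$

The law of $y+\delta\alpha+B_\delta$ has density $e^{v(w,\cdot)-v(w,y)-a^2\delta/2}$ with respect to $N(y,\delta I)$. Differentiating its total mass in $w$ gives
$$q(w,y)=\mathbb E\,Q_\delta q(y+\delta\alpha).\tag{A.2}$$
A second-order Taylor expansion about $y+\delta m$ now yields
$$Q_\delta q(y+\delta m)-q(w,y)=\tfrac12a^4\delta^2\big(1-2w+O(a(1+|y|))\big).$$
We have $1-2w\ge1/4$. Choose $a$ so that the error term is at most $(1+|y|)/20$. ∎

**Lemma A.2.** *Let $\pi$ be a probability density on $J$ with $(\log\pi)'=nG$ and $G'\le-\kappa_0<0$. For every $\theta\in J$,*
$$\int|\theta'-\theta|\,\pi(d\theta')\le|G(\theta)|/\kappa_0+(n\kappa_0)^{-1/2}.$$

*Proof.* Let $\hat\theta$ be the mode. For all $\theta'\in J$, we have $(\theta'-\hat\theta)G(\theta')\le-\kappa_0(\theta'-\hat\theta)^2$. This gives $|\theta-\hat\theta|\le|G(\theta)|/\kappa_0$. Integration by parts, whose boundary terms are nonnegative, gives $\int(\theta'-\hat\theta)\,nG\,d\pi\ge-1$. Hence $\int(\theta'-\hat\theta)^2d\pi\le1/(n\kappa_0)$. ∎

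We treat both constructions at once. The function $u$ depends on a large parameter $\lambda$. The numbers $d$ and $\vartheta$, and all constants $c,C$, are independent of $\lambda$, $n$ and the grid.

Write $z_k^i=(x^i_k,y^i_k)$ for the blocks of $Y_k$ under the target (2.3), and define the local error
$$\mathcal E_k(\theta,x)=Q_{\delta_k}[\partial_\theta u(\theta,\cdot,t_{k+1})]\big(x+\delta_k\nabla u(\theta,x,t_k)\big)-\partial_\theta u(\theta,x,t_k).$$
We assume that there are a nondecreasing function $\rho:[0,1]\to(0,1]$ and a function $r(x,t)\in[\rho_0,1]$ with the following properties, where $\rho_k=\rho(t_k)$.

**(A1)** $r(0,0)=\rho(0)=\rho_0\le1/\lambda$. If $|t-t'|\le1/\lambda$, then $\rho(t')\le C\rho(t)$ and
$$r(x',t')\le C(1+\sqrt\lambda\,|x-x'|)^C\,r(x,t).$$

**(A2)** $\partial_\theta u(0,0,0)=0$, and
$$cr^2\le-\partial_\theta^2u\le Cr^2,\quad|\nabla\partial_\theta u|\le C\sqrt\lambda\,r,\quad|\nabla u|\le C\sqrt\lambda,\quad|\partial_\theta u|\le C.$$

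**(A3)** The probability measure proportional to $e^{u(\theta,\cdot,1)}\gamma$ has log-Sobolev constant at most $C$. Under it, $r(\cdot,1)^2$ has mean at least $c$.

**(A4)** Let $s\le1/\lambda$. For each $k\le K$, with probability at least $1-C/n$,
$$c\rho_k^2\le\operatorname{avg}_ir(x^i_k,t_k)^2\le C\rho_k^2.$$
For $k<K$, the variable $e_k=\sup_\theta|\operatorname{avg}_i\mathcal E_k(\theta,x_k^i)|$ satisfies
$$\mathbb Ee_k\le C\lambda^2\delta_k^2(\rho_k^2+\rho_k/\sqrt n).$$

Put $\sigma=\partial_\theta\ell=\partial_\theta u+\rho_0q$. Since $\rho_0\le r$, (A2) also holds with $\ell$ in place of $u$. The law of $(z^1,\dots,z^n)$ under $\mu$ is $\int P_\theta^{\otimes n}\,\pi_0(d\theta)$, where
$$P_\theta=e^{\ell(\theta,\cdot,1)-\ell(\theta,0,0)}\gamma,\qquad\pi_0(d\theta)\propto e^{n\ell(\theta,0,0)}d\theta .$$

**Lemma A.3.** *Under (A1)–(A3), the target (2.3) satisfies $\Lambda(\mu)\le C\rho_0^{-2}$, $b(0,t)=0$, and*
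$$\|\nabla b\|\le\sup\|\nabla^2u\|+\sup\frac{|\nabla\partial_\theta u|^2}{-\partial^2_\theta u}+C.\tag{A.3}$$

*Proof.* Evenness gives $b(0,t)=0$. The coordinates outside the blocks $z^i$ form an independent strongly log-concave factor with an $a^2$-Lipschitz drift, so we may ignore them.

By (2.4), $\nabla b$ is the sum of two matrices. One is the $\pi$-mean of the block diagonal matrix with blocks $\nabla^2\ell_i$, where the index $i$ denotes evaluation at $z^i$. The other is the $\pi$-covariance of $(\nabla\ell_i)_i$. The inequality of Brascamp and Lieb (1976) states that $\mathrm{Var}_\pi h\le\int h'^2/(-\log\pi)''\,d\pi$. For a unit vector $(h_i)_i$, it gives
$$\mathrm{Var}_\pi\sum_i\langle h_i,\nabla\ell_i\rangle\le\int\frac{\sum_i|\nabla\sigma_i|^2}{-\sum_i\partial_\theta\sigma_i}\,d\pi\le\sup\frac{|\nabla\partial_\theta u|^2+C\rho_0^2}{-\partial_\theta^2u}.$$
This proves (A.3).

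Let $g$ be smooth and bounded between positive constants. Put $\bar g(\theta)=\int g\,dP_\theta^{\otimes n}$, and let $\mathrm{Ent}_\theta$ denote entropy under $P_\theta^{\otimes n}$. Then
$$\mathrm{Ent}_\mu g=\int\mathrm{Ent}_\theta g\,d\pi_0+\mathrm{Ent}_{\pi_0}\bar g .$$
The derivative $\bar g'$ is the covariance of $g$ with $\sum_i\sigma(\theta,z^i,1)$, a sum of independent bounded variables. Hoeffding's lemma and the entropy inequality give $\bar g'^2\le Cn\,\bar g\,\mathrm{Ent}_\theta g$. Since $\pi_0$ is $cn\rho_0^2$-strongly log-concave,
$$\mathrm{Ent}_{\pi_0}\bar g\le C\rho_0^{-2}\int\mathrm{Ent}_\theta g\,d\pi_0.$$
Finally, $\Lambda(P_\theta^{\otimes n})\le C$ by (A3) and tensorization. ∎

**Lemma A.4.** *Assume (A1)–(A4), and let $g(x)=\partial_\theta u(\vartheta/2,x,1)$. There are $c_1,C_1>0$ such that the following holds whenever*
$$\lambda\ge C_1,\qquad n\ge C_1\lambda^3\rho_0^{-2},\qquad K\le c_1\lambda^{-2}\rho_0^{-1}.$$

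*(a) If $s\le c_1\lambda^{-2}$, then $\mathbb Eg(x_K^i)-\int g(x^i)\,d\mu\ge c$ for every $i$. Hence $\mathrm{err}\ge c\sqrt n/\sup|\nabla g|$.*

*(b) For any mesh, $\mathrm{err}\ge c\lambda^{-4}\sqrt n$.*

*Proof.* **Step 1: the target.** Differentiating the mass of $P_\theta$ gives $\int\sigma(\theta,\cdot,1)\,dP_\theta=\sigma(\theta,0,0)=O(\rho_0^2)$. By (A2),
$$\sigma(\vartheta/2,z,1)\le\sigma(\theta,z,1)+C|\theta|-c\,r(x,1)^2.$$
Lemma A.2 gives $\int|\theta|\,d\pi_0\le C/(\rho_0\sqrt n)$. By (A3), there is therefore $c_2>0$ such that, for $C_1$ large,
$$\int\sigma(\vartheta/2,z^i,1)\,d\mu\le-4c_2.\tag{A.4}$$
Fix a constant $\tau>0$ with $3\tau\sup|\sigma|\le c_2$.

**Step 2: one step of the sampler.** Assume $s\le c_1\lambda^{-2}$, and put
$$G_k(\theta)=\operatorname{avg}_i\sigma(\theta,z^i_k,t_k).$$
The measure $\pi_k$ used in (2.4) at step $k$ has logarithmic derivative $nG_k$. Let $\mathcal G_k$ be the event that the two-sided bound in (A4) holds and $\operatorname{avg}_i|y_k^i|\le3$. Each $y^i_k$ is within $1/2$ of its Brownian motion, so Chebyshev's inequality gives $\mathbb P(\mathcal G_k)\ge1-C/n$. On $\mathcal G_k$,
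$$c\rho_k^2\le-G_k'\le C\rho_k^2.\tag{A.5}$$
Let $\mathbb E_k$ denote conditional expectation given the process up to $t_k$. We claim that on $\mathcal G_k$, for all $\theta\in J$,
$$\mathbb E_kG_{k+1}(\theta)\ge G_k(\theta)-C\lambda\delta_k\Big(|G_k(\theta)|+\frac{\rho_k}{\sqrt n}\Big)-e_k+c\rho_0\delta_k^2,\tag{A.6}$$
$$\mathrm{Var}_k\,G_{k+1}(\theta)\le C\lambda\delta_k\rho_k^2/n.\tag{A.7}$$

To see this, let $S=Q_{\delta_k}\sigma(\theta,\cdot,t_{k+1})$ and $r_i=r(x_k^i,t_k)$, and let $b^i$ be the drift (2.4). Then $\mathbb E_kG_{k+1}(\theta)=\operatorname{avg}_iS(z_k^i+\delta_kb^i)$. Both $b^i$ and $\nabla\ell(\theta,z_k^i,t_k)$ have norm at most $C\sqrt\lambda$, and they differ by at most $C\sqrt\lambda\,r_i\int|\theta'-\theta|\,d\pi_k$. By (A1) and (A2), $|\nabla S|\le C\sqrt\lambda\,r_i$ within distance $C\sqrt\lambda\,\delta_k$ of $z^i_k$.

Replacing $b^i$ by $\nabla\ell(\theta,z_k^i,t_k)$ therefore changes the average by at most
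$$C\lambda\delta_k\rho_k^2\int|\theta'-\theta|\,d\pi_k\le C\lambda\delta_k\big(|G_k(\theta)|+\rho_k/\sqrt n\big),$$
where we used Lemma A.2 and (A.5). After the replacement, the $x$-blocks contribute an increment of at least $-e_k$. The $y$-blocks contribute at least $c\rho_0\delta_k^2$, by Lemma A.1. This proves (A.6). The blocks are conditionally independent, so (A.7) follows from the Gaussian Poincaré inequality, (A1) and (A2).

**Step 3: a moving barrier.** Let $\Sigma=\sum_{t_k<1/\lambda}\delta_k^2$. By the Cauchy–Schwarz inequality, $\Sigma\ge1/(\lambda^2K)$. For a large constant $A_1$, define
$$\alpha_k=\frac{\vartheta\delta_k^2}{\Sigma}\mathbf 1_{\{t_k<1/\lambda\}},\qquad\beta_k=A_1\Big(\frac{e_k}{\rho_k^2}+\frac{\lambda^{3/2}\delta_k}{\rho_k\sqrt n}\Big),$$
$$\theta_0=0,\qquad\theta_{k+1}=\max\{-\vartheta,\ \theta_k+\alpha_k-\beta_k\}.$$
This sequence is adapted, and it stays in $J$ because $\sum\alpha_k=\vartheta$. Put
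$$\xi_k=\mathbf 1_{\mathcal G_k}\big(G_{k+1}(\theta_k)-\mathbb E_kG_{k+1}(\theta_k)\big),\qquad M_k=\sum_{j<k}\xi_j .$$
We choose $A_1$ first, and then $c_1$ small and $C_1$ large. Each of the following three events then has probability at least $1-\tau$.

1. All the events $\mathcal G_k$ occur. The probability of failure is at most $C(K+1)/n$.

2. $|M_k|\le C\rho_k\sqrt{\lambda/n}$ for all $k$, with $C$ independent of $A_1$. By (A.7), the martingale $\sum_{j<k}\xi_j/\rho_j$ has second moment at most $C\lambda/n$. Apply Doob's inequality and sum by parts, using that $\rho$ is nondecreasing.

3. $\sum_k\beta_k\le\vartheta/2$. By (A4), $\mathbb E\sum_k\beta_k\le CA_1\big(\lambda^2s+\lambda^{3/2}/(\rho_0\sqrt n)\big)$, and Markov's inequality applies.

We work on their intersection. There $\theta_{k+1}=\theta_k+\alpha_k-\beta_k$ and $\theta_K\ge\vartheta/2$. By (A.5) and (A1),
$$G_{k+1}(\theta_{k+1})\ge G_{k+1}(\theta_k)+c\rho_k^2\beta_k-C\rho_k^2\alpha_k.$$
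Moreover,
$$C\rho_k^2\alpha_k\le C\rho_0^2\lambda^2K\delta_k^2\le Cc_1\rho_0\delta_k^2,$$
which the last term of (A.6) absorbs. Thus $H_k=G_k(\theta_k)-M_k$ satisfies
$$H_{k+1}\ge H_k-C\lambda\delta_k\Big(|H_k|+|M_k|+\frac{\rho_k}{\sqrt n}\Big)-e_k+c\rho_k^2\beta_k\ge H_k-C\lambda\delta_k|H_k|,$$
provided $A_1$ is large. Since $H_0=0$ and $C\lambda\delta_k\le1$, induction gives $H_K\ge0$. As $G_K$ is decreasing,
$$G_K(\vartheta/2)\ge G_K(\theta_K)\ge-C\sqrt{\lambda/n}\ge-c_2 .$$

**Step 4: conclusion.** By the choice of $\tau$, $\mathbb EG_K(\vartheta/2)\ge-2c_2$. The blocks are exchangeable, and $|\rho_0q|\le8/\lambda$. Comparison with (A.4) gives the first claim of (a). The second follows because $\operatorname{avg}_ig(x^i)$ has Lipschitz constant at most $\sup|\nabla g|/\sqrt n$.

Since $|\nabla g|\le C\sqrt\lambda$, part (a) implies (b) when $s\le c_1\lambda^{-2}$. For larger $s$ we use the blocks $\tilde y^i$. By (A.2), $q(1/4,\tilde y^i)$ has mean zero under $\mu$. We have $\mathbb E|\tilde y_k^i|\le3$ for all $k$, so summing Lemma A.1 over the steps gives
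$$\mathbb E\,q(1/4,\tilde y^i_K)\ge c\sum_k\delta_k^2\ge cs^2.$$
As $q$ is Lipschitz, $\mathrm{err}\ge cs^2\sqrt n\ge c\lambda^{-4}\sqrt n$. ∎

### A.4 Proof of Theorem 4.2

Fix an even $N>5/\eta$. Constants may depend on $N$. We use (2.5) with
$$R_0(x)=\min\{|x|,1\},\quad R=\max\{R_0,\lambda^{-1/2}\},\quad r=R^N,\quad\rho(t)=\max\{t,1/\lambda\}^{N/2}.$$
Identity (2.2) holds because $|\omega|=1$. Condition (A1) follows from $R(x')\le R(x)(1+\sqrt\lambda|x-x'|)$.

**Step 1: concavity.** Put
$$F_j(x)=\frac{\mathbb E\,\omega^je^{\langle\omega,x\rangle/2}}{\mathbb E\,e^{\langle\omega,x\rangle/2}},\qquad\phi=\operatorname{Re}F_N,\qquad\psi=-\kappa\operatorname{Re}F_{2N}.$$
We choose $\kappa$ and $M$ so that
$$\phi^2+\psi\ge cR_0^{2N}\quad\text{on }\mathbb R^2.\tag{A.8}$$

First let $\omega$ be uniform on the whole circle. For $x=|x|e^{i\varphi}$, we have $F_j=g_j(|x|)e^{ij\varphi}$, where $g_j(\cdot)=I_j(\cdot/2)/I_0(\cdot/2)$ is a ratio of modified Bessel functions. This ratio is positive on $(0,\infty)$, vanishes to order exactly $j$ at zero, and tends to 1 at infinity. It is therefore comparable to $R_0^j$. Choose $\kappa$ with $2\kappa g_{2N}\le g_N^2$. Then
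$$\phi^2+\psi=(g_N^2-2\kappa g_{2N})\cos^2(N\varphi)+\kappa g_{2N}\ge\kappa g_{2N}.$$

It remains to show that, for $j\in\{N,2N\}$, passing to the $M$-th roots of unity changes $F_j$ by $o(1)R_0^{2N}$, uniformly in $x$ as $M\to\infty$.

- For $|x|\le1$, the Taylor terms of the numerator and denominator of order less than $M-2N$ are unchanged. The denominators are at least 1.
- On bounded sets with $|x|\ge1$, the Riemann sums converge uniformly.
- For large $|x|$, both tilted laws concentrate near $x/|x|$, uniformly in large $M$. Indeed, for small $\epsilon>0$, the angles more than $2\epsilon$ away have mass at most $(4/\epsilon)e^{-|x|(\cos\epsilon-\cos2\epsilon)/2}$.

Thus (A.8) holds for a large multiple $M>4N$ of $2N$, which we now fix.

**Step 2: conditions (A2) and (A3).** For $j\in\{N,2N\}$, the function $F_j$ vanishes to order $j$ at zero. Its derivatives are bounded, being joint cumulants of bounded variables. Hence $|\nabla^l\phi|\le CR_0^{N-l}$ and $|\nabla^l\psi|\le CR_0^{2N-l}$ for $0\le l\le5$.

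With $H=1+\theta\phi-\theta^2\psi/2$,
$$-\partial_\theta^2u=\rho_0^2+\frac{\phi^2+\psi-\theta\phi\psi+\theta^2\psi^2/2}{H^2}.$$
By (A.8), this is comparable to $r^2$ if $\vartheta$ is small. Also,
$$\partial_\theta u=\phi+\chi_\theta-\rho_0^2\theta,\qquad\chi_\theta=\theta\,\frac{\theta\phi\psi/2-\psi-\phi^2}{H},$$
and $|\nabla^l\chi_\theta|\le CR^{2N-l}$ for $l\le5$. In particular,
$$|\nabla\partial_\theta u|\le CR^{N-1}\le C\min\{1,\sqrt\lambda\,r\}.$$
The vector $m_\theta=\nabla u$ is the mean of $\omega/2$ under a probability measure, and $\nabla^2u$ is its covariance. Hence $|m_\theta|\le1/2$ and $\|\nabla^2u\|\le1/4$. This proves (A2).

The measure in (A3) is $3/4$-strongly log-concave, and it is a mixture of unit Gaussians with centers of norm $1/2$. So (A3) holds.

**Step 3: the local error.** For a constant vector $m$, let $\mathcal A_m=\frac12\Delta+\langle m,\nabla\rangle$. Differentiating $\partial_tu+\frac12\Delta u+\frac12|\nabla u|^2=0$ in $\theta$ shows that $\mathcal A_m(\phi+\chi_\theta)$ vanishes at $x$ when $m=m_\theta(x)$. Taylor's formula in the step size gives
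$$\mathcal E_k(\theta,x)=\int_0^{\delta_k}(\delta_k-\tau)\,Q_\tau\big[\mathcal A_m^2(\phi+\chi_\theta)\big](x+\tau m)\,d\tau,\qquad m=m_\theta(x).$$
Here $\tau\le1/\lambda\le R^2$. The term $Q_\tau[\mathcal A_m^2\chi_\theta](x+\tau m)$ is $O(R^{2N-4})$. The term $Q_\tau[\mathcal A_m^2\phi](x+\tau m)$ is $O(R^{N-4})$, with gradient $O(R^{N-5})$ in $x$ and $O(R^{N-3})$ in $m$. Furthermore, $|m_\theta-m_0|=|\nabla\log H|\le CR^{N-1}$. Since $R^{-4}\le\lambda^2$,
$$|\mathcal E_k(\theta,x)-\mathcal E_k(0,x)|\le C\lambda^2\delta_k^2R^{2N},$$
$$|\mathcal E_k(0,x)|\le C\lambda^2\delta_k^2R^N,\qquad|\nabla\mathcal E_k(0,x)|\le C\lambda^2\delta_k^2R^{N-1}.$$

**Step 4: condition (A4).** Let $B^i$ be the Brownian motion driving $x^i$. Let $\bar x^i$ be the Euler chain with the same noise and the drift $m_0$. At time $t_j$, both chains are within $t_j/2$ of $B^i_{t_j}$. Put
$$R_i=\lambda^{-1/2}+t_k+\max_{t\le t_k}|B^i_t|,\qquad\text{so that}\quad\mathbb ER_i^l\le C_l\max\{t_k,1/\lambda\}^{l/2}.$$
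We have
$$\max\big\{\rho_0,\ (\sqrt{t_k}/2)^N\mathbf 1_{\{|B^i_{t_k}|\ge\sqrt{t_k}\}}\big\}\le r(x^i_k)\le R_i^N.$$
The outer variables are independent across $i$. Chebyshev's inequality gives the first part of (A4).

Up to step $k$, the variable $R_i$ bounds $R$ on both chains and on the segments joining them. The discrete Grönwall inequality gives $|x_k^i-\bar x^i_k|\le Ct_kR_i^{N-1}$. By Step 3,
$$\mathbb E\sup_\theta|\mathcal E_k(\theta,x_k^i)-\mathcal E_k(0,\bar x_k^i)|\le C\lambda^2\delta_k^2\,\mathbb E\big(R_i^{2N}+t_kR_i^{2N-2}\big)\le C\lambda^2\delta_k^2\rho_k^2.$$
Rotation by $\pi/N$ preserves the law of $\bar x^i_k$ and changes the sign of $\mathcal E_k(0,\cdot)$. The variables $\mathcal E_k(0,\bar x_k^i)$ are therefore independent and centered. Their average has $L^2$ norm at most $C\lambda^2\delta_k^2\rho_k/\sqrt n$. This completes (A4).

**Step 5: parameters.** Lemma A.3 gives $\|\nabla b\|\le C\lambda$ and $\Lambda(\mu)\le C'\lambda^N$. Take $\lambda=(\Lambda/C')^{1/N}$ and $n=\lfloor p/6\rfloor$. The drift is independent of time and vanishes at zero. For large $\Lambda$, it therefore satisfies (C1) and (C3) with $L=\Lambda^\eta$ and $C_0=L^2$.

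Because $N>5/\eta$, for large $\Lambda$ we also have
$$n\ge C_1\lambda^{N+3},\qquad\Lambda^{1/2-\eta}\le c_1\lambda^{N/2-2},\qquad\Lambda^{-\eta}=o(\lambda^{-4}).$$
Lemma A.4(b) gives part (a). The functions $g$ and $\nabla g$ are bounded by $C$. So Lemma A.4(a) gives both claims of part (b), with $x^1$ as the first two coordinates. ∎

### A.5 Preliminary lemma for Theorem 4.3

We need a periodic counterpart of (A.8) with a nearly optimal constant.

**Lemma A.5.** *For each $\eta\in(0,1)$ there are $d\ge1$ and even, real, periodic trigonometric polynomials $\phi,\psi$ on $\mathbb R^d$ such that*
$$\Delta\phi=-\phi,\qquad\Delta\psi=-2\psi,\qquad|\nabla\phi|^2<(1+\eta)(\phi^2+\psi)\quad\text{everywhere}.$$

*Proof.* On a torus $(\mathbb R/2\pi\mathbb Z)^d$, let $E_l$ be the space of real solutions of $\Delta g=-lg$. If $g\in E_l$ and $g'\in E_{l'}$ depend on disjoint sets of coordinates, then $gg'\in E_{l+l'}$.

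Call a probability measure $\nu$ *admissible* if it annihilates $E_8$. Marginals of admissible measures are admissible. Below, $\|\cdot\|_j$ is the $L^j(\nu)$ norm, and all constants are uniform over admissible $\nu$.

**Step 1: a moment inequality.** Let $l\in\{1,2,4\}$ and $j=8/l$. If $g_1,\dots,g_m\in E_l$ depend on disjoint sets of coordinates, then
$$\Big\|\sum_ig_i\Big\|_j\le C\sqrt m\,\max_i\|g_i\|_j.\tag{A.9}$$
To prove this, let $P_k=\sum_ig_i^k$, and let $\mathsf e_j$ be the $j$-th elementary symmetric polynomial in the $g_i$. By Newton's identities, $j!\,\mathsf e_j-P_1^j$ is a sum of boundedly many terms of size at most $|P_1|^kP_2^{(j-k)/2}$, with $k\le j-2$. Young's inequality gives $P_1^j\le2j!\,\mathsf e_j+CP_2^{j/2}$. Since $\mathsf e_j\in E_8$, integration and Minkowski's inequality give (A.9).

**Step 2: two doublings.** For $l=1,2,4$, we construct $F\in E_l$ and $\tilde F\in E_{2l}$ such that
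$$\|F\|_{8/l}\le C,\qquad\|F^2-1-\tilde F\|_{4/l}+\big\||\nabla F|^2-l\big\|_{4/l}\le Cm^{-1/4}.\tag{A.10}$$
Note that (A.10) implies $\|\tilde F\|_{4/l}\le C$.

For $l=1$, take $F=\sqrt{2/m}\sum_{i\le m}\cos x_i$, and let $\tilde F$ be the off-diagonal part of $F^2$. Then $F^2=1+\tilde F+h$ and $|\nabla F|^2=1-h$, where $h=\operatorname{avg}_i\cos2x_i$. By (A.9), $\|F\|_8\le C$ and $\|h\|_4^4\le\|h\|_2^2\le C/m$.

Given a pair for $l\in\{1,2\}$, take $2m$ copies $(F_i,\tilde F_i)$ and $(G_i,\tilde G_i)$ on disjoint coordinates. Set
$$F'=\frac1{\sqrt m}\sum_iF_iG_i\in E_{2l},\qquad\tilde F'=\frac1m\sum_{i\ne k}F_iG_iF_kG_k+\operatorname{avg}_i\tilde F_i\tilde G_i\in E_{4l}.$$
By Hölder's inequality and (A.9), $\|F'\|_{4/l}\le C$. Up to errors $O(m^{-1/4})$ in $L^{2/l}$, Hölder's inequality also gives
$$F'^2=1+\tilde F'+\operatorname{avg}_i(\tilde F_i+\tilde G_i),\qquad|\nabla F'|^2=2l+l\operatorname{avg}_i(\tilde F_i+\tilde G_i).$$
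By (A.9), the average is $O(m^{-1/2})$ in $L^{4/l}$. This proves (A.10) for $2l$.

**Step 3: separation.** Take the even function $F$ obtained for $l=4$, and let $g=4(1+\eta)F^2-|\nabla F|^2$. Since $\tilde F\in E_8$, for large $m$ every admissible $\nu$ satisfies
$$\int g\,d\nu\ge4\eta-Cm^{-1/4}>0.$$
Suppose that $g+E_8$ contained no strictly positive function. The Hahn–Banach theorem would separate it from the open cone of strictly positive continuous functions. After normalization, the separating functional would be an admissible measure with $\int g\,d\nu\le0$, a contradiction.

Hence $g+\psi_0>0$ for some $\psi_0\in E_8$, which we may symmetrize to be even. Take $\phi(x)=F(x/2)$ and $\psi(x)=\psi_0(x/2)/(4+4\eta)$. ∎

### A.6 Proofs of Theorem 4.3 and Corollary 4.1

**Step 1: the block.** Take $\phi,\psi$ from Lemma A.5 with $\eta/3$ in place of $\eta$, and put
$$U(\zeta,\xi)=\log\big(1+\zeta\phi(\xi)-\zeta^2\psi(\xi)/2\big).$$
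At $\zeta=0$, we have $U=0$, $\partial_\zeta U=\phi$ and $-\partial^2_\zeta U=\phi^2+\psi$. By compactness there is $\vartheta\in(0,1/8]$ such that, for $|\zeta|\le\vartheta$, the function $U$ is smooth and
$$-\partial_\zeta^2U\ge c,\qquad|\nabla\partial_\zeta U|^2\le(1+\eta/3)(-\partial_\zeta^2U),\qquad\|\nabla^2U\|\le\eta/3.$$
Define
$$\rho(t)=r(x,t)=e^{-\lambda(1-t)/2},\qquad u(\theta,x,t)=U\big(\theta\rho(t),\sqrt\lambda\,x\big)-\theta\rho_0\phi(0).$$
The eigenvalue equations give (2.2). Conditions (A1), (A2) and the first part of (A4) are immediate. Condition (A3) follows from the Holley–Stroock lemma.

**Step 2: the local error.** We have $\mathcal E_k(\theta,x)=\rho_k\,T(\theta\rho_k,\lambda\delta_k,\sqrt\lambda\,x)$, where
$$T(\zeta,\tau,\xi)=e^{\tau/2}Q_\tau\big[\partial_\zeta U(\zeta e^{\tau/2},\cdot)\big]\big(\xi+\tau\nabla U(\zeta,\xi)\big)-\partial_\zeta U(\zeta,\xi).$$
This function is smooth for $0\le\tau\le1$ and $|\zeta|e^{\tau/2}\le\vartheta$, and it is periodic in $\xi$. It vanishes when $\tau=0$. It also vanishes when $\zeta=0$, because $Q_\tau\phi=e^{-\tau/2}\phi$. Finally, $(\zeta\partial_\zeta+\Delta)e^U=0$ gives
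$$\partial_\tau T(\zeta,0,\xi)=\tfrac12\partial_\zeta\big(\zeta\partial_\zeta U+\Delta U+|\nabla U|^2\big)=0.$$
Integrating the bounded derivative $\partial_\zeta\partial_\tau^2T$ yields $|T|\le C|\zeta|\tau^2$. Thus $e_k\le C\lambda^2\delta_k^2\rho_k^2$, and (A4) holds.

**Step 3: regularity.** By Lemma A.3, $\Lambda(\mu)\le C'e^\lambda$ with $C'\ge1$, and $\|\nabla b\|\le(1+2\eta/3)\lambda+C$. Take $\lambda=\log(\Lambda/C')$. For large $\Lambda$, conditions (C1) and (C2) hold with $L=(1+\eta)\log\Lambda$ and $C_0=L^2$.

The drift depends on only $n(d+4)$ coordinates, and $b_*:=\sup|b|\le C\sqrt{\lambda n}$. Start the diffusion from $x$ at time $t$, and let $t'=t+h$. The martingale property gives $b(x,t)=\mathbb E\,b(X_{t'},t')$. Separating the Brownian and drift parts of $X_{t'}-x$, we obtain
$$|b(x,t)-b(x,t')|\le L\sqrt{n(d+4)h}+\min\{2b_*,\,Lb_*h\}\le C''L\sqrt{nh}.$$
Take $n=\lfloor p/\max\{C''^2,d+4\}\rfloor$. Then (C3′) holds.

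**Step 4: conclusion.** The hypothesis on $p$ gives $n\ge C_1\lambda^3e^\lambda$, and the hypothesis on $K$ gives $K\le c_1\lambda^{-2}e^{\lambda/2}$. Lemma A.4(b) proves Theorem 4.3.

The upper bound in Corollary 4.1 is Theorem 4.1. For the lower bound, apply Theorem 4.3 with $\Lambda'=m^{1/(1+\eta)}\le\Lambda$. The resulting drift has Lipschitz constant at most $\log m\le L$. For large $m$,
$$p\ge m\ge C\Lambda'(\log\Lambda')^3\qquad\text{and}\qquad c\sqrt{\Lambda'}/(\log\Lambda')^2\ge m^{1/2-\eta}.$$
Hence every grid with at most $m^{1/2-\eta}$ steps has $\mathrm{err}>\varepsilon\sqrt p$, provided $c_\eta$ is small. ∎

## References

Altschuler, J. and Chewi, S. (2024). Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bolley, F. and Villani, C. (2005). Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse Math.* 14, 331–352.

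Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 366–389.

Chen, Y. and Eldan, R. (2022). Localization schemes: A framework for proving mixing bounds for Markov chains. arXiv:2203.04163.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer.

Giapitzakis, G., Moitra, A., Risteski, A. and Rohatgi, D. (2026). Error accumulation in reverse diffusion with an imperfect score: Beyond path-space analyses. arXiv:2611.23617.

Grunewald, N., Otto, F., Villani, C. and Westdickenberg, M. (2009). A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.* 45, 302–351.

He, Y., Lei, Z., Shao, J. and Zhang, C. (2025). Improved sampling algorithms and functional inequalities for non-log-concave distributions. arXiv:2507.11236.

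Huang, J., Jiao, Y., Kang, L., Liao, X., Liu, J. and Liu, Y. (2021). Schrödinger–Föllmer sampler: Sampling without ergodicity. arXiv:2106.10880. Journal version in *IEEE Trans. Inform. Theory* (2025).

Jiao, Y., Kang, L., Liu, Y. and Zhou, Y. (2021). Convergence analysis of Schrödinger–Föllmer sampler without convexity. arXiv:2107.04766.

Kaneko, T. and Nakano, Y. (2026). Total variation bounds for Schrödinger–Föllmer sampling of boundary-vanishing densities. arXiv:2611.02542.

Koike, Y. (2026). Wasserstein bounds for denoising diffusion probabilistic models via the Föllmer process. arXiv:2605.18069.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 885–899.

Lin, H., Wang, X. and Zhang, X. (2026). Accelerated Schrödinger–Föllmer samplers. arXiv:2605.26800.

Mikulincer, D. and Shenfeld, Y. (2024). The Brownian transport map. *Probab. Theory Related Fields* 190.

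Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 361–400.

Pisier, G. (2000). An inequality for $p$-orthogonal sums in non-commutative $L_p$. *Illinois J. Math.* 44, 901–923.

Stéphanovitch, A. (2026). Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065.

Talay, D. and Tubaro, L. (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* 8, 483–509.

Wang, X. and Zhang, X. (2025). Multimodal sampling via Schrödinger–Föllmer samplers with temperatures. arXiv:2512.23965.

Wang, X. and Zhang, X. (2026). Total variation error bounds for Schrödinger–Föllmer samplers. arXiv:2611.12447.

Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

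Zhou, Y. (2026). Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.
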